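# ON THE NEAR OPTIMALITY OF (s, S) INVENTORY POLICIES: WEAKER CONDITIONS AND EXACT BOUNDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Veinott [14] proved that an $(s,S)$ policy is optimal in a nonstationary single product inventory model if the negatives of the one period expected costs are unimodal, their minimizers (nearly) rise over time, and the discounted setup costs never rise. This paper asks how much an $(s,S)$ policy must lose when the last two conditions are deleted. We retain independent demands, a monotone law of motion and mild regularity, and we take the costs, with linear purchase costs absorbed, to be nonnegative. In an $n$-period model some $(s,S)$ policy then costs at most $\rho_n$ times the minimum, from every period and stock level simultaneously, where $\rho_n$ is the positive root of $\rho^n=\rho^{n-1}+\cdots+\rho+1$. This constant is best possible for every $n$. It is the golden ratio for $n=2$ and increases to 2, a limit that is approached even if only one of the two conditions is deleted. Unimodality can be weakened to the requirement that each one period expected cost be the sum of two nonnegative monotone functions, and the exact constant is then $\rho_{n+1}$. The factor 2 is achieved simply by discarding all but the lowest ordering region of an optimal policy. If there are no setup costs and policies are compared only for a given distribution of initial stock, the exact constant in the unimodal case is $[1-(1-1/n)^n]^{-1}$, which increases to $e/(e-1)$.

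## 1. Model formulation

We use the model of [14] in the reduced form derived there. The demands $D_1,\dots,D_n$ are independent. In period $i$ the stock is raised from $x_i$ to a level $y_i\ge x_i$, chosen in the light of the past, and the next period begins with stock $x_{i+1}=v_i(y_i,D_i)$. The Borel function $v_i$ may describe backlogging ($v_i(y,t)=y-t$), lost sales, partial backlogging, or spoilage.

The charge for period $i$ is
$$K_i\delta(y_i-x_i)+G_i(y_i). \tag{1}$$
Here $K_i\ge0$ is the setup cost, $\delta(0)=0$, and $\delta(z)=1$ for $z>0$. The function $G_i$ is the one period expected holding and shortage cost. Linear purchase costs are absorbed into $G_i$ as in [14, §1], which changes the total cost by a term not depending on the policy. All our ratios refer to the charges (1). The discount factor from period $i+1$ to period $i$ is $\alpha_i\ge0$.

The minimal expected cost $f_i(x)$ from period $i$ onward satisfies $f_{n+1}\equiv0$ and
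$$J_i(y)=G_i(y)+\alpha_iEf_{i+1}(v_i(y,D_i)),\qquad f_i(x)=\min\Big\{J_i(x),\ K_i+\inf_{y\ge x}J_i(y)\Big\}. \tag{2}$$

An $(s,S)$ policy orders up to $S_i$ in period $i$ if $x_i<s_i\,(\le S_i)$, and otherwise orders nothing. We permit $s_i=-\infty$. Its expected cost $V_i(x)$ satisfies $V_{n+1}\equiv0$ and
$$U_i(y)=G_i(y)+\alpha_iEV_{i+1}(v_i(y,D_i)),\qquad V_i(x)=\begin{cases}K_i+U_i(S_i)&\text{if }x<s_i,\\ U_i(x)&\text{if }x\ge s_i.\end{cases} \tag{3}$$
We call the policy *$\rho$-optimal* if
$$V_i(x)\le\rho f_i(x)\qquad\text{for all }i\text{ and }x. \tag{4}$$
For $\rho=1$ this is the definition of optimality in [14].

The following conditions will be used. The last four are numbered as in [14].

(i) $G_i(y)$ and $v_i(y,t)$ are continuous in $y$.

(ii) $G_i\ge0$, and $G_i(y)\to\infty$ as $y\to\infty$.

(iii) $G_i=h_i+b_i$, where $h_i\ge0$ is nondecreasing and $b_i\ge0$ is nonincreasing.

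(iv) $-G_i$ is unimodal, i.e., $G_i(y)\le\max\{G_i(x),G_i(z)\}$ for $x\le y\le z$.

(v) $v_i(y,t)$ is nondecreasing in $y$ and, for each $y$, bounded above over the possible demands $t$.

(vi) $K_i\ge\alpha_iK_{i+1}$, where $K_{n+1}=0$.

(vii) The $G_i$ have minimizers $\underline S_i$ with $v_i(\underline S_i,t)\le\underline S_{i+1}$ for $i<n$ and all possible $t$.

*Conditions* (i), (ii) *and* (v) *are assumed throughout.* They imply that each $J_i$ is nonnegative and continuous and tends to $\infty$ with $y$. Indeed, if $J_{i+1}$ has these properties, then $f_{i+1}$ is continuous and is bounded on every half-line $(-\infty,z]$. By (v), dominated convergence then applies in (2). In particular, an optimal policy exists.

For a nonnegative function $g$ put
$$g^L(x)=\inf_{z\le x}g(z),\qquad g^R(x)=\inf_{z\ge x}g(z).$$
These are the greatest nonincreasing and the greatest nondecreasing minorants of $g$. They are continuous if $g$ is, and
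$$\min\{g^L(x),g^R(x)\}=\inf g\qquad\text{for all }x. \tag{5}$$
Condition (iv) says that $G_i=\max\{G_i^L,G_i^R\}$. It gives $G_i=(G_i^R-\inf G_i)+G_i^L$, and so implies (iii).

Finally, write $m_i=\inf J_i=\inf f_i$ and $m_{n+1}=0$.

## 2. The near optimality of the (s, S) policy

Let $\rho_n$ be the positive root of
$$\rho=1+\rho^{-1}+\cdots+\rho^{-(n-1)}. \tag{6}$$
This is the growth rate of the $n$-step Fibonacci sequence. We have $\rho_1=1$, $\rho_2\approx1.618$, $\rho_3\approx1.839$, and $2-2^{1-n}\le\rho_n<2$. In this section we prove that a $\rho_n$-optimal $(s,S)$ policy exists under (iv), and a $\rho_{n+1}$-optimal one under (iii). Neither (vi) nor (vii) is needed.

Scarf [12] proved that an $(s,S)$ policy is optimal under backlogging, convexity and (vi). Veinott [14] reached the same conclusion from (iv)–(vii) and regularity conditions. Both sets of hypotheses are easily violated.

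- Condition (vi) fails if it is cheaper to place an order this period than next.
- Under backlogging, (vii) fails if the best one period stock level falls by more than the least possible demand. It is noted in [14] that this ordinarily happens at the end of the horizon when leftover stock has no value.
- For nonconvex holding and shortage costs, (iv) is obtained in [14] by requiring a demand density with monotone likelihood ratio.

By contrast, (iii) is preserved by taking expectations. It therefore holds for every demand distribution as soon as the cost of ending a period with net stock $z$ is nonnegative, nonincreasing for $z\le0$, and nondecreasing for $z\ge0$. Lump sum shortage penalties and concave storage charges are examples.

Later work on the structure of optimal policies has mostly sought other sufficient conditions for exact optimality. See Porteus [11], Schäl [13], Aneja and Noori [1], Chen et al. [2], and the survey [10].

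Among performance bounds, the closest to ours are of two kinds. Levi et al. [7] and Levi and Shi [8] obtain factors 2 without setup costs and 3 with them, even for dependent demands. They use cost balancing policies, which are not of the $(s,S)$ form. Lu, Song and Yang [9] and John et al. [5] do bound the loss from base stock or $(s,S)$ type policies, but their bounds grow with the distance of the data from a convex model or from a standard ordering cost. Hu [4] gives a constant guarantee for $(s,S)$ policies in a different setting, that of distribution systems.

We know of no earlier bound for the present model that is independent of the shape of the costs and the variation of the $K_i$. Our policies are constructed from the $J_i$, so the results concern the form of good policies and claim no saving in computation.

The proofs in [12] and [14] establish a property of the shape of $J_i$. Under our hypotheses $J_i$ may have any number of local minima, so we compare $V_i$ instead with the two monotone minorants of $f_i$. This is done in two lemmas.

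LEMMA 1. *We have*
$$f_i^R=J_i^R,\qquad f_i^L=\min\{J_i^L,\ K_i+m_i\}. \tag{7}$$
*If* (iii) *holds, then also*
$$G_i(y)+\alpha_iE\big[(f_{i+1}^L+f_{i+1}^R)(v_i(y,D_i))\big]\le J_i^L(y)+J_i^R(y). \tag{8}$$

*Proof.* By (2), $f_i=\min\{J_i,K_i+J_i^R\}$. Hence $J_i^R\le f_i\le J_i$, which gives the first identity. The second follows because $\inf_{z\le x}J_i^R(z)=m_i$.

By (v), the function $h_i(y)+\alpha_iEf_{i+1}^R(v_i(y,D_i))$ is a nondecreasing minorant of $J_i$, so it is at most $J_i^R(y)$. In the same way $b_i(y)+\alpha_iEf_{i+1}^L(v_i(y,D_i))\le J_i^L(y)$. Addition gives (8). ∎

Fix numbers $\rho\in(1,2]$ and $\gamma_j\in[0,\rho-1]$. Say that an $(s,S)$ policy for periods $j,\dots,n$ has *property $A_j$* if there is a nonincreasing function $w_j$, with $0\le w_j\le m_j$, such that everywhere
$$V_j\le f_j^L+f_j^R-(2-\rho)w_j, \tag{9}$$
$$V_j\le(1+\gamma_j)f_j+(\rho-1-\gamma_j)w_j. \tag{10}$$
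Since $w_j\le f_j$, (10) implies $V_j\le\rho f_j$. Informally, $w_j$ is the part of the minimal cost on which the whole factor $\rho$ has already been spent.

LEMMA 2. *Suppose that* (iii) *holds, that $\gamma_{i+1}\le\gamma_i$, and that $1+\gamma_{i+1}\le\rho\gamma_i$. Given a policy with property $A_{i+1}$, let $u(y)=\alpha_iEw_{i+1}(v_i(y,D_i))$ and*
$$s_i=\sup\big\{x:\ J_i^L(x)>K_i+\gamma_iJ_i^R(x)+(1-\gamma_i)u(x)\big\}, \tag{11}$$
*where $\sup\emptyset=-\infty$. Then $s_i<\infty$. If $s_i$ is finite, let $S_i$ minimize $J_i$ on $[s_i,\infty)$. The policy so extended to period $i$ has property $A_i$.*

*Proof.* We omit the subscript $i$ and write $\gamma'=\gamma_{i+1}$. Note that $0<\gamma\le1$. The function $u$ is nonincreasing by (v), and $0\le u\le\alpha_im_{i+1}\le m$. Substitute (9) and (10) for period $i+1$ into (3). Using (8) and $G\ge0$, we obtain
$$U\le J^L+J^R-(2-\rho)u, \tag{12}$$
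$$U\le(1+\gamma')J+(\rho-1-\gamma')u. \tag{13}$$
The rest of the argument has three steps.

(a) *We have $s<\infty$, and*
$$J^L(x)\le K+\gamma J^R(x)+(1-\gamma)u(x)\qquad\text{for }x\ge s, \tag{14}$$
*with equality at $x=s$ if $s$ is finite.*

Let $\Delta(x)$ be the left side of (14) minus the right side. Since $J^R(x)\to\infty$, we have $\Delta(x)\to-\infty$ as $x\to\infty$. Thus $s<\infty$, and $\Delta(x)\le0$ for $x>s$.

Now let $s$ be finite. The function $\Delta$ is the sum of a continuous function and a nondecreasing one. Letting $x\downarrow s$ therefore gives $\Delta(s)\le0$. Approaching $s$ through points $x\le s$ at which $\Delta(x)>0$ gives $\Delta(s)\ge0$. This proves (a).

Define $w(x)=m$ for $x<s$ and $w(x)=u(x)$ for $x\ge s$. Then $w$ is nonincreasing and $0\le w\le m$.

(b) *For $x\ge s$ we have $f^L(x)=J^L(x)$, and* (9), (10) *hold.*

By (5), either $J^L(x)=m$ or $J^R(x)=m$. In the second case (14) gives $J^L(x)\le K+m$. So in both cases $f^L(x)=J^L(x)$ by (7). As $V(x)=U(x)$, inequality (9) is just (12).

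If $f(x)=J(x)$, then (10) follows from (13), because $\gamma'\le\gamma$ and $u\le J$. Otherwise $f(x)=K+J^R(x)$, and (12) and (14) yield
$$U(x)\le K+(1+\gamma)J^R(x)+(\rho-1-\gamma)u(x)\le(1+\gamma)f(x)+(\rho-1-\gamma)u(x).$$

(c) *For $x<s$,* (9) *and* (10) *hold.*

By (a) we may put
$$\ell=J^L(s)-K=\gamma J^R(s)+(1-\gamma)u(s).$$
Then $\ell\le J^L(s)$ and $\ell\le J^R(s)$, so $\ell\le m$ by (5). Since $J(S)=J^R(s)$ and $u(S)\le u(s)$, we get from (13) and $1+\gamma'\le\rho\gamma$ that
$$U(S)\le\rho u(s)+(1+\gamma')[J^R(s)-u(s)]\le\rho\ell .$$
By (b), $J^L(s)=f^L(s)\le f^L(x)$. Therefore
$$V(x)\le K+\rho\ell=J^L(s)+(\rho-1)\ell\le f^L(x)+(\rho-1)m .$$
Because $w(x)=m$, $f^R(x)\ge m$ and $f(x)\ge f^L(x)\ge m$, the last expression is at most the right side of (9) and at most the right side of (10). ∎

When $\rho=2$ and $\gamma_i=1$, the function $u$ disappears from (11). By (5) the rule becomes
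$$s_i=\sup\{x:\ J_i^L(x)>K_i+m_i\},\qquad J_i(S_i)=m_i, \tag{15}$$
where $S_i\ge s_i$ is needed only if $s_i$ is finite. For $x<s_i$ it is optimal to order up to $S_i$. Thus (15) follows an optimal policy on its lowest ordering region and ignores any others. We call it the *truncated policy*.

THEOREM 1. *If* (iii) *holds, the truncated policy satisfies*
$$V_i(x)\le f_i^L(x)+f_i^R(x)\le f_i(x)+m_i\le2f_i(x)\qquad\text{for all }i\text{ and }x. \tag{16}$$

*Proof.* Take $\rho=2$ and $\gamma_j=1$ for all $j$. Property $A_{n+1}$ is trivial, so Lemma 2 gives $A_n,\dots,A_1$ in turn. The first inequality in (16) is (9), and the second follows from (5). ∎

The loss is thus never greater than the minimal cost from the *most favorable* stock level. The next theorem sharpens the factor by letting $\gamma_i$ depend on the number of periods remaining.

THEOREM 2. *If* (iii) *holds, there is a $\rho_{n+1}$-optimal $(s,S)$ policy. If in addition $-G_n$ is unimodal, and in particular if* (iv) *holds, there is a $\rho_n$-optimal $(s,S)$ policy.*

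*Proof.* Suppose first that $-G_n$ is unimodal, and use (15) in period $n$. Since $J_n=G_n=\max\{J_n^L,J_n^R\}$, we have $J_n(x)\le K_n+J_n^R(x)$ for $x\ge s_n$. So this rule is optimal and $V_n=f_n$, which settles the case $n=1$.

For $n\ge2$ let
$$\rho=\rho_n,\qquad\gamma_i=\sum_{j=1}^{n-i}\rho^{-j},\qquad i=1,\dots,n.$$
The $\gamma_i$ decrease from $\gamma_1=\rho-1$ to $\gamma_n=0$, and $1+\gamma_{i+1}=\rho\gamma_i$. Property $A_n$ holds with $w_n=0$, by (16) and $V_n=f_n$. Lemma 2 now gives $A_{n-1},\dots,A_1$, and hence (4).

For the first assertion, set $\alpha_n=0$ and append a period with $G_{n+1}(y)=|y|$. This changes none of the costs $f_i$, $V_i$ with $i\le n$, and the case already proved applies. ∎

## 3. Worst cases and a special case

We next show that the constants in Theorem 2 cannot be lowered. We also show that deleting either (vi) or (vii) alone is, for long horizons, as harmful as deleting both. The examples are modeled on the rent-or-buy problem of competitive analysis [6]. Here the obstacle is not ignorance of the future. It is that an $(s,S)$ rule which replenishes a high stock must replenish every lower stock as well.

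All the examples have $\alpha_i=1$, $v_i(y,t)=y-t$ and nonnegative demands. Given $n\ge2$ and positive numbers $p_1,\dots,p_{n-1}$ whose sum is at most 1, consider the costs
$$K_i=0,\qquad G_i(y)=\begin{cases}\max\{p_i\min(1,2i-y),\ y-2i\}&\text{if }i<n,\\ \max\{\min(1,|y|),\ y-2n\}&\text{if }i=n.\end{cases} \tag{17}$$
They satisfy (i)–(vi). The minimizers are $2,4,\dots,2n-2,0$, so (vii) can fail only for $i=n-1$. On a given sample path, call a period $i<n$ *covered* if an order is placed in it and $y_i>2i-1$.

LEMMA 3. *Under* (17), *start in period $k<n$ with $x_k\le2k-1$. On every sample path, the cost of periods $k,\dots,n-1$ is at least the sum of the $p_i$ over those of them that are not covered. The cost of period $n$ is at least 1 if $x_n\ge1$.*

*Proof.* If $y_j>2j+1$ for some $j$ with $k\le j<n$, then that period alone costs more than $1\ge\sum p_i$. Otherwise $x_i\le2i-1$ for $k\le i<n$, so an uncovered period has $y_i\le2i-1$ and costs $p_i$. The last assertion holds because $y_n\ge x_n$. ∎

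THEOREM 3.

(a) *For each $n\ge2$ there is an $n$-period model satisfying* (i)–(vi), *and violating* (vii) *only for $i=n-1$, in which no $(s,S)$ policy is $\rho$-optimal for any $\rho<\rho_n$.*

(b) *For each $n\ge1$ there is an $n$-period model satisfying* (i)–(iii), (v) *and* (vi) *in which no $(s,S)$ policy is $\rho$-optimal for any $\rho<\rho_{n+1}$.*

(c) *For each $\rho<2$ there is a model with backlogging and convex $G_i$, satisfying* (i)–(v) *and* (vii), *in which no $(s,S)$ policy is $\rho$-optimal.*

*Proof.* Let $p_i=\rho_n^{\,i-n}$ and $\pi_k=p_k+\cdots+p_{n-1}$, with $\pi_n=0$. By (6),
$$1+\pi_1=\rho_n,\qquad1+\pi_{k+1}=\rho_n\pi_k\quad(1\le k<n). \tag{18}$$

(a) Use (17) with all demands zero. Never ordering shows that $f_k(0)\le\pi_k$. Ordering up to $2i$ in each period $i<n$ shows that $f_1(1)\le1$.

Given an $(s,S)$ policy, call $i<n$ *active* if $s_i>0$ and $S_i>2i-1$. If the initial stock is nonnegative, only active periods can be covered. If $k$ is the last active period, Lemma 3 and (18) give
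$$V_k(0)\ge\pi_{k+1}+1=\rho_n\pi_k .$$
If no period is active, they give $V_1(1)\ge\pi_1+1=\rho_n$. This proves (a).

(b) Take the example of (a) with $n+1$ periods. Delete the last period and add its minimal cost $f_{n+1}=G_{n+1}^R$ to $G_n$. The new $G_n$ satisfies (iii). An $(s,S)$ policy for the new model, followed by the optimal last rule, is an $(s,S)$ policy for the old model with the same costs. So (a) applies.

(c) Let $M\ge\max\{2n,2/p_1\}$, and take $2n-1$ periods with
$$G_j(y)=\max\{-My,\ 0,\ y-M\}\quad(j<2n-1),\qquad G_{2n-1}(y)=|y|/M .$$
Odd periods have no setup cost. For $i<n$, the demand $D_{2i-1}$ is $M$ with probability $1/M$ and is 0 otherwise, while $D_{2i}=2$ and $K_{2i}=Mp_i$. Every $G_j$ is convex and is minimized at 0, so (vii) holds.

Ordering up to 0 whenever the stock is negative shows that $f_{2k-1}(0)\le\pi_k$. Ordering up to $M$ in each odd period but the last, and clearing any backlog in the last, shows that $f_1(M-1)\le1$.

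Given an $(s,S)$ policy, now call $i<n$ active if $s_{2i-1}>0$ and $S_{2i-1}>M-1$. If $k$ is the last active index, start in period $2k-1$ with stock 0. If there is none, put $k=0$ and start in period 1 with stock $M-1$. We claim that the expected cost is at least
$$\theta\,(1-2n/M+\pi_{k+1}),\qquad\text{where }\theta=(1-1/M)^n. \tag{19}$$

Consider the path on which all demands in odd periods vanish. It has probability at least $\theta$. If the policy orders in an even period on this path, it pays at least $Mp_1\ge2$ there, and the claim holds.

Suppose it does not. Then the stock after ordering stays above $M-2n$ on this path, so the last period contributes at least $\theta(1-2n/M)$. It remains to find $\theta\pi_{k+1}$ in the earlier periods.

If $k\ge1$ and $S_{2k-1}>M+1$, the starting period costs more than $1\ge\pi_{k+1}$. Otherwise $y_{2i-1}\le M-1$ on this path for $k<i<n$. For each such $i$, the first positive demand of an odd period occurs in period $2i-1$ with probability at least $\theta/M$. In that event $x_{2i}\le-1$, and period $2i$ costs at least $\min\{Mp_i,M\}=Mp_i$. Summing over $i$ proves the claim.

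By (18) and (19), a $\rho$-optimal $(s,S)$ policy can exist only if $\rho\ge\theta(1-2n/M)\rho_n$. Let $M\to\infty$ and then $n\to\infty$. ∎

Definition (4) asks one policy to serve all starting points. Suppose instead that $x_1$ has a given distribution, independent of the demands, and that only $EV_1(x_1)$ matters. In the special case of no setup costs we can again find the exact constant. The proof compares distributions by means of the following fact.

LEMMA 4. *Let $\mu,\nu$ be finite measures on the line with $\nu(z,\infty)\le c\mu(z,\infty)$ for all $z$. Then $\int g\,d\nu\le c\int g\,d\mu$ for every nondecreasing $g\ge0$. The same holds for the sets $(-\infty,z]$ and nonincreasing $g\ge0$.*

*Proof.* By monotone limits, the hypothesis extends to every set of the form $\{g>r\}$. Integrate over $r\ge0$. ∎

By (v), $P(v_i(y,D_i)>z)$ is nondecreasing in $y$ and $P(v_i(y,D_i)\le z)$ is nonincreasing in $y$. Lemma 4 therefore shows that *either kind of tail inequality between two distributions of $y_i$ passes to the corresponding distributions of $x_{i+1}$.*

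THEOREM 4. *Let $n\ge2$ and $c_n=[1-(1-1/n)^n]^{-1}$. Suppose that* (iii) *holds, that $-G_n$ is unimodal, and that all $K_i=0$. For every distribution of $x_1$ there is an $(s,S)$ policy, with $s_i=S_i$ for $i<n$, such that*
$$EV_1(x_1)\le c_nEf_1(x_1).$$
*No smaller constant is valid for $(s,S)$ policies, even under* (i)–(vi) *and backlogging.*

*Proof.* Let $x_i,y_i$ be the stock levels under an optimal policy. For $0<\tau<1$ define
$$S_i(\tau)=\min\{z:\ P(y_i>z)\le\tau\},$$
so that $S_i(\tau)>z$ exactly when $\tau<P(y_i>z)$. Policy $\tau$ starts from $x_1$ and takes $y_i^\tau=\max\{x_i^\tau,S_i(\tau)\}$ for $i<n$. In period $n$ it uses the optimal rule (15). Since $y_i^\tau\le z$ requires $\tau\ge P(y_i>z)$, we have
$$\int_0^1P(y_i^\tau\le z)\,d\tau\le P(y_i\le z),\qquad i<n. \tag{20}$$

To treat the upper tails, put $\kappa_i(\sigma)=i(1-\sigma^{1/i})$. Apply the inequality of the arithmetic and geometric means to $\sigma/a$ and $i$ copies of $a^{1/i}$. This gives
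$$1-\sigma/a+\kappa_i(a)\le\kappa_{i+1}(\sigma),\qquad0<\sigma\le a\le1. \tag{21}$$
In particular $\kappa_i\le\kappa_{i+1}$. We claim that for all $z$ and $0<\sigma\le1$,
$$\int_\sigma^1P(x_i^\tau>z)\,d\tau\le\kappa_i(\sigma)P(x_i>z),\qquad i\le n, \tag{22}$$
$$\int_\sigma^1P(y_i^\tau>z)\,d\tau\le\kappa_{i+1}(\sigma)P(y_i>z),\qquad i<n. \tag{23}$$

For $i=1$, (22) is an equality. By the remark after Lemma 4, (23) for $i$ implies (22) for $i+1$. So assume (22) for $i$, and let $a=P(y_i>z)\ge P(x_i>z)$. For $\tau\ge a$ the events $y_i^\tau>z$ and $x_i^\tau>z$ coincide. If $a\le\sigma$, this gives (23) at once. If $a>\sigma$, split the integral at $a$ to get
$$\int_\sigma^1P(y_i^\tau>z)\,d\tau\le a-\sigma+\kappa_i(a)\,a\le\kappa_{i+1}(\sigma)\,a$$
by (21). The claim follows.

Now take $\sigma=(1-1/n)^n$, for which $\kappa_n(\sigma)=1$. Apply Lemma 4 to $b_i$ with (20), to $h_i$ with (23), and to the nondecreasing function $f_n=G_n^R$ with (22). The discounted sum of the resulting inequalities says that the expected cost of policy $\tau$, integrated over $\sigma<\tau<1$, is at most $Ef_1(x_1)$. Hence some $\tau$ has expected cost at most $Ef_1(x_1)/(1-\sigma)=c_nEf_1(x_1)$.

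For the last assertion let $q=1-1/n$, and use (17) with $p_i=(1-q)q^{n-i}$. Let $x_1$ be 1 with probability $q$ and 0 otherwise. Let each demand be 0 with probability $q$ and $2n$ otherwise.

Consider the policy that orders up to $2i$ in period $i<n$ only when $x_i>0$, and clears any backlog in period $n$. Under it $P(x_i>0)=q^i$, so
$$Ef_1(x_1)\le\sum_{i<n}p_i(1-q^i)+q^n=q(1-q^n).$$

Now take any $(s,S)$ policy. Let $r_i$ be the probability that period $i$ is covered, and let $a_i=P(y_i\ge1)$, with $a_0=1$. Then $P(x_i\ge1)\ge qa_{i-1}$, and
$$1-a_i\le(1-r_i)P(x_i<1).$$
This last inequality is clear if $r_i=0$. If $r_i>0$ and $s_i\ge1$, then $a_i=1$. If $r_i>0$ and $s_i<1$, then $1-a_i=P(x_i<1)-r_i$. It follows that
$$1-a_i\le(1-q)(1-r_i)+q(1-a_{i-1}).$$
Multiplying by $q^{n-i}$ and summing over $i<n$, we find
$$q(1-a_{n-1})\le\sum_{i<n}p_i(1-r_i).$$
By Lemma 3, $EV_1(x_1)\ge\sum_{i<n}p_i(1-r_i)+qa_{n-1}\ge q$. The ratio is therefore at least $1/(1-q^n)=c_n$. ∎

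Averaging over a threshold is a familiar device in the rounding of linear programs [15]. Inequality (22) is an analog of the bound of Hill and Kertz [3] for the expected maximum of a bounded martingale, where $(1-1/n)^n$ also appears.

With positive setup costs and a given initial distribution, Theorems 2 and 4 place the worst ratio under (iv) between $c_n$ and $\rho_n$. We have not determined it.

## 4. Applications and extensions

*Imitating an arbitrary policy.* For a given initial distribution, the factor 2 can be obtained without reference to costs. This is useful when a policy has been designed to meet service or storage requirements in each period. The argument resembles the use of medians in Lévy's maximal inequality.

THEOREM 5. *Let $x_i,y_i$ be the stock levels under any policy. There is an $(s,S)$ policy, randomized only when the stock equals $s_i$, whose stock levels $\hat x_i,\hat y_i$ (with $\hat x_1=x_1$) satisfy, for all $i$ and $z$,*
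$$P(\hat y_i>\hat x_i)\le2P(y_i>x_i),\qquad P(\hat y_i>z)\le2P(y_i>z),\qquad P(\hat y_i\le z)\le2P(y_i\le z).$$
*Its expected cost is thus at most twice that of the given policy, simultaneously for all setup costs and all $G_i$ satisfying* (iii).

*Proof.* Suppose that $\hat x_i$ and $x_i$ satisfy the two tail inequalities, as they do for $i=1$. Let $d=P(y_i>x_i)$, and let $S_i$ be the least median of $y_i$. Choose $s_i\le S_i$, and the chance of ordering at $s_i$, so that the probability of an order is $\min\{2d,P(\hat x_i<S_i)\}$.

For $z<S_i$ we have $2P(y_i>z)\ge1$, and
$$P(\hat y_i\le z)=[P(\hat x_i\le z)-2d]^+\le2[P(x_i\le z)-d]^+\le2P(y_i\le z).$$
For $z\ge S_i$ we have $2P(y_i\le z)\ge1$, and
$$P(\hat y_i>z)=P(\hat x_i>z)\le2P(y_i>z).$$
The remark after Lemma 4 carries both tail inequalities to period $i+1$. The statement about costs follows from Lemma 4. ∎

*Costs that do not satisfy* (iii). Suppose only that $G_i\le\lambda(G_i^L+G_i^R)$ for some $\lambda\ge1$ and all $i$. Then the truncated policy is $2\lambda$-optimal.

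To see this, assume $V_{i+1}\le\lambda(f_{i+1}^L+f_{i+1}^R)$. The proof of (8), with $G_i^R,G_i^L$ in place of $h_i,b_i$, gives $U_i\le\lambda(J_i^L+J_i^R)$. For $x\ge s_i$ this is $\lambda(f_i^L+f_i^R)$, by (7) and (15). For $x<s_i$ we have
$$V_i(x)\le K_i+2\lambda m_i\le\lambda[f_i^L(x)+f_i^R(x)].$$
This completes the induction.

Some such condition is necessary. In a one period model let $x'<x<x''$, $g>0$ and $r\ge1$, and suppose that
$$G(x')\le g,\qquad G(x'')\le g,\qquad G(x)\ge r(r+1)g,\qquad K=rg.$$
An $(s,S)$ rule that orders at $x$ also orders at $x'$, where it pays at least $rg$ against a minimum of at most $g$. A rule that does not order at $x$ pays at least $r(r+1)g$ there, against a minimum of at most $(r+1)g$. So no rule is $\rho$-optimal for $\rho<r$.

Consequently, a family of one period costs admits a single finite guarantee, valid for all setup costs, demands and horizons, if and only if its members satisfy $G\le\lambda(G^L+G^R)$ with a common $\lambda$.

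*Infinite horizon models.* Let the data be given for all $i\ge1$ and satisfy (iii). Suppose that the minimal costs $f_i$ are finite and satisfy (2) with continuous $J_i$. Then (16) remains true.

Indeed, let $V_i^N$ be the cost of the truncated policy through period $N$. The function $V_{N+1}^N=0$ satisfies (9) and (10) with $\rho=2$ and $\gamma_{N+1}=1$. Lemma 2 therefore gives $V_i^N\le f_i^L+f_i^R$ for $i\le N$, and we may let $N\to\infty$.

If the data are stationary or periodic, the parameters (15) may be chosen stationary or periodic as well. In particular, a seasonal model of this kind has a seasonal $(s,S)$ policy that is 2-optimal, however its setup costs and best one period stock levels vary through the year.
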